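\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Bounding the Accuracy of Variance Formulas\\
for the Discrete Fourier Transform Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwasaki obtained a formula for the variance of the discrete Fourier transform test of NIST SP800-22 by assuming that the power spectrum is uniform on a simplex. We determine how far this formula can be improved. For $n$ independent fair bits, and with no further assumption, we compute the variance up to an error $n^{-1}(\log n)^{O(1)}$. At the NIST threshold and for even $n$, the error of Iwasaki's formula tends to $0.0277\ldots$. A corrected formula has error $O(n^{-1/2})$, and no formula that is eventually convex or concave in $n$ does better, even in the constant factor. The obstruction is an explicit sawtooth term. Once this term is removed, finding the best accuracy of such formulas on the lengths $n\equiv4\pmod{12}$ is equivalent to the Gauss circle problem. In particular, an error $O(n^{-3/4})$ is impossible.
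\end{abstract}

\section{Introduction}
Statistical tests are a standard tool for assessing the random bits used in cryptography. Such a test compares a statistic of the given sequence with its distribution for ideal bits. An inaccurate reference distribution can therefore lead to the rejection of a good generator, especially when many p-values are combined \cite{Haramoto}.

The discrete Fourier transform test (DFTT) of NIST SP800-22 \cite{NIST} works as follows.
\begin{enumerate}
\item Write the $n$ input bits as $x_0,\dots,x_{n-1}\in\{-1,1\}$.
\item Compute $f_j=\sum_{k=0}^{n-1}x_ke^{2\pi ijk/n}$ for $0\le j<m$, where $m=\lfloor n/2\rfloor$.
\item Let $N_1$ be the number of these $j$ with $|f_j|<T$, where $T=\sqrt{tn}$ and $t=\log20$.
\item Center $N_1$, divide by its standard deviation, and compute a p-value from the normal distribution.
\end{enumerate}
The last step needs the variance $V[N_1]$ for independent fair bits. Kim et al.\ \cite{Kim} estimated it as $(0.95)(0.05)n/4$, and Pareschi et al.\ \cite{Pareschi} replaced the divisor 4 by 3.8. Both values came from simulation. Yamamoto and Kaneko \cite{Yamamoto} identified Parseval's theorem as the reason why the variance is below the binomial value. Iwasaki \cite{Iwasaki} turned this observation into a closed formula for each even $n$, whose limiting divisor is 3.7903. His derivation assumes that $(|f_0|^2,\dots,|f_{m-1}|^2)$ is uniformly distributed on a simplex. Okada and Fukushima \cite{OF} later gave theoretical support for one of the underlying assumptions.

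Related statistics have been studied rigorously in other fields. Fa\"y and Soulier \cite{FS} proved a functional central limit theorem for the empirical distribution of the periodogram by means of Edgeworth expansions. For discontinuous functions of the periodogram, that approach needs a smoothness condition on the input, which excludes bits; see condition (A1) in \cite{Fay} and the remark following it. Central limit theorems for circulant matrices such as \cite{AS} concern polynomial functions of the spectrum. To our knowledge, no term of $V[N_1]$ after the leading one has been determined.

In this paper, we compute $V[N_1]$ up to an error $n^{-1}(\log n)^{O(1)}$, for every length and every fixed $t>0$ (Theorem \ref{main}). For $t=\log20$ and $n\equiv4\pmod{12}$, a class which contains $n=10^6$, the result is
\begin{equation}\label{intro}
V[N_1]=Am+B+\gamma\frac{\sigma(n)}{\sqrt n}+\gamma'\frac{P_4(tn/4)}{n}+O\left(\frac{(\log n)^C}{n}\right).
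\end{equation}
Here $A,B,\gamma,\gamma'$ are explicit nonzero constants, $\sigma(n)\in[-1,1]$ is a sawtooth, and $P_4$ is the error term of the Gauss circle problem. Call a formula \emph{regular} if it is eventually convex or concave along the even integers. This includes every formula built from arithmetic operations, $\exp$ and $\log$. For $t=\log 20$ and even $n$, we obtain three limits on accuracy.
\begin{itemize}
\item Iwasaki's formula has the correct $A$ but not the correct $B$. Its error tends to $0.0277\ldots$.
\item For every regular formula, the upper limit of $\sqrt n$ times the absolute error is at least $|\gamma|=0.0952\ldots$. The formula $Am+B$ attains this value.
\item Let $0<\alpha<1$. Some regular formula plus the sawtooth term has error $O(n^{\alpha-1})$ on $n\equiv4\pmod{12}$ if and only if $P_4(x)=O(x^\alpha)$. Thus $O(n^{-3/4})$ is impossible, and $O(n^{-3/4+\epsilon})$ for every $\epsilon>0$ is equivalent to Hardy's conjecture.
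\end{itemize}

Several ideas in the proofs have earlier sources. Expanding the joint law of two Fourier coefficients is the method of \cite{FS}. Bounding the characteristic function of a trigonometric sum with discrete coefficients by taking differences follows Konyagin and Schlag \cite{KS} and Cook and Nguyen \cite{CN}. The link between lattice point problems and the central limit theorem on balls goes back to Esseen \cite{Esseen}. The difficulty here is that no frequency may be discarded, because each one changes the variance by a quantity of order 1. The frequencies that produce the last terms of (\ref{intro}) are precisely those excluded in \cite{KS,CN}.

Section 2 recalls Iwasaki's formula. Section 3 derives the expansion from three propositions on covariances, Section 4 proves the lower bounds, and Section 5 concludes. The three propositions are proved in the appendices.

\section{The formula based on Parseval's theorem}
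From now on, the $x_k$ are independent and uniform on $\{-1,1\}$, and $t>0$ is fixed. Put
\begin{equation}
q=e^{-t},\qquad p=1-q,\qquad c_1=tq,\qquad c_2=tq(2-t).
\end{equation}
Let $n=2m$. Assumption 3.1 of \cite{Iwasaki} takes $(|f_j|^2)_{0\le j<m}$ to be uniform among nonnegative vectors with sum $2m^2$. The resulting value of the variance is
\begin{equation}\label{VI}
V_I=m(u_1-u_1^2)+m(m-1)(u_2-u_1^2),\qquad u_r=\left(1-\frac{rt}{m}\right)^{m-1}.
\end{equation}
Expanding the logarithms gives
\[
u_1=q+\frac{c_2}{2m}+O(m^{-2}),\qquad
u_2-u_1^2=c_1^2\left(-\frac1m+\frac{1-4t+\frac32t^2}{m^2}\right)+O(m^{-3}).
\]
Hence $V_I=Am+B_I+O(1/m)$, where
\begin{equation}\label{AB}
A=pq-c_1^2,\qquad B_I=\frac{(1-2q)c_2}{2}+c_1^2\left(2-4t+\frac32t^2\right).
\end{equation}
For $t=\log20$, the ratio $2pq/A=3.7903\ldots$ is Iwasaki's divisor.

The assumption treats all frequencies alike. In fact, $f_0$ lies in $n+2\mathbb Z$, and $f_{n/4}$, $f_{n/3}$ and $f_{n/6}$, when they exist, lie in plane lattices. The probability that one of these coefficients is below the threshold depends on the number of lattice points in an interval or a disc. Through Parseval's theorem, this dependence also enters its covariance with all the other frequencies. We next calculate both effects.

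\section{Quantitative analysis without the uniformity assumption}
We write $X=\Ot(Y)$ if $|X|\le C(\log n)^CY$ for all large $n$, where $C$ depends only on $t$. All estimates are uniform in the frequencies.

\subsection{Statement of the expansion}
Define three lattice point errors by
\begin{align*}
\sigma(n)&=\#\{z\in n+2\mathbb Z:|z|<T\}-T,\\
P_4(x)&=\#\{z\in\mathbb Z[i]:|z|^2<x\}-\pi x,\\
P_3(x)&=\#\{z\in\mathbb Z[e^{2\pi i/3}]:|z|^2<x\}-2\pi x/\sqrt3.
\end{align*}
Put $p_0=\mathrm{erf}(\sqrt{t/2})$, $\kappa=e^{-t/2}/\sqrt{2\pi}$, and
\begin{align}
\rho_0(n)&=\frac{2\kappa\,\sigma(n)}{\sqrt n},\\
\rho_1(n)&=\frac{q}{\pi n}\left\{4\cdot\one_{4\mid n}P_4\Big(\frac{tn}{4}\Big)+2\sqrt3\,(\one_{3\mid n}+\one_{6\mid n})P_3\Big(\frac{tn}4\Big)\right\}.
\end{align}

\begin{thm}\label{main}
For every fixed $t>0$, as $n\to\infty$ through all integers,
\begin{align}
V[N_1]&=Am+B+\frac{c_1^2}{2}(n-2m)+\beta_0\rho_0(n)+\beta_1\rho_1(n)+\Ot(n^{-1}),\label{var}\\
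\E[N_1]&=pm+p_0-p-\frac{c_2}{4}+\rho_0(n)+\rho_1(n)+\Ot(n^{-1}),\label{mean}
\end{align}
where $A$ is given by (\ref{AB}) and
\begin{align*}
B&=p_0(1-p_0)-pq-2\sqrt t\,\kappa c_1+\frac{(1-2q)c_2}{4}+c_1^2(t^2-3t+4),\\
\beta_0&=1-2p_0+(t-1)c_1,\qquad \beta_1=2q-1+2(t-1)c_1.
\end{align*}
\end{thm}

The coefficients in (\ref{intro}) are $\gamma=2\kappa\beta_0$ and $\gamma'=4q\beta_1/\pi$. Table \ref{tab} lists their values.

\begin{table}[h]
\centering
\caption{The constants for $t=\log20$ (rounded)}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
$A$&$B$&$B_I$&$\gamma$&$\gamma'$\\
\hline
$0.0250640$&$0.03866$&$0.01093$&$-0.09529$&$-0.01923$\\
\hline
\end{tabular}
\end{table}

\subsection{Covariances and the order of a frequency}
Let
\[
Z_j=f_j/\sqrt n,\qquad F_j=\one\{|Z_j|^2<t\},\qquad J=\{0,\dots,m-1\},
\]
so that $N_1=\sum_{j\in J}F_j$. The \emph{order} $d_j$ of the frequency $j$ is the order of the root of unity $\omega_j=e^{2\pi ij/n}$. Let $D$ be the absolute constant in Lemma \ref{decay} below. We call $j$ \emph{small} if $d_j<D$, and \emph{large} otherwise. Only $O(1)$ frequencies have order below $3D$.

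\begin{prop}\label{LL}
If $j\in J$ is large, then $\E[F_j]=p-c_2/(2n)+\Ot(n^{-2})$. If $j,l\in J$ are distinct and large, then
\[
\Cov(F_j,F_l)=-\frac{2c_1^2}{n}+\frac{4c_1^2(t^2-3t+1)}{n^2}+\Ot(n^{-3}),
\]
except for $O(n)$ pairs, for which the error is $\Ot(n^{-2})$.
\end{prop}

\begin{prop}\label{SL}
Let $j,l\in J$ with $d_j<D$ and $d_l\ge3D$. Then
\[
\Cov(F_j,F_l)=\frac{c_1}{n}\Cov(F_j,W_j)+\Ot(n^{-2}),\qquad
W_j=\sum_{0\le r<n,\ d_r\mid d_j}(|Z_r|^2-1).
\]
\end{prop}

Put $\delta_0=\E[F_0]-p_0$, and $\delta_j=\E[F_j]-p$ for $j\ne0$.

\begin{prop}\label{SS}
Let $j\in J$ be small.
\begin{enumerate}
\item[(i)] If $0\le l\le n/2$, $l\ne j$ and $d_l<3D$, then $\Cov(F_j,F_l)$ and $\Cov(F_j,|Z_l|^2)$ are $\Ot(n^{-1})$.
\item[(ii)] We have $\Cov(F_j,|Z_j|^2)=-b_j+(t-1)\delta_j+\Ot(n^{-1})$, where $b_0=2\sqrt t\,\kappa$ and $b_j=c_1$ for $j\neq0$.
\item[(iii)] Up to an error $\Ot(n^{-1})$,
\[
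\delta_j=\begin{cases}
\rho_0(n)&(j=0),\\
4qP_4(tn/4)/(\pi n)&(d_j=4),\\
2\sqrt3\,qP_3(tn/4)/(\pi n)&(d_j=3,6),\\
0&(\text{otherwise}).
\end{cases}
\]
\end{enumerate}
\end{prop}

\subsection{Derivation of $V[N_1]$}
\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu$ be the number of nonzero small frequencies in $J$. There are $m'=m-1-\nu$ large ones, and
\[
m'(m'-1)=\frac{n^2}{4}-(2\nu+3+n-2m)\frac n2+O(1).
\]
By Proposition \ref{LL}, the variance of the sum of $F_j$ over large $j$ is
\begin{equation}\label{part1}
m'pq-c_1^2m+\frac{(1-2q)c_2}{4}+c_1^2\left(t^2-3t+4+2\nu+\frac{n-2m}{2}\right)+\Ot(n^{-1}).
\end{equation}

Now let $j$ be small. Since $|Z_{n-r}|=|Z_r|$, Proposition \ref{SS}(i) shows that $\Cov(F_j,W_j)$ equals $2\Cov(F_j,|Z_j|^2)+\Ot(n^{-1})$ if $j\ne0$. If $j=0$, it equals $\Cov(F_0,|Z_0|^2)$. There are $n/2+O(1)$ frequencies $l\in J$ with $d_l\ge3D$. Propositions \ref{SL} and \ref{SS}(i) therefore give
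\[
2\sum_{l\in J\text{ large}}\Cov(F_j,F_l)=c_1\Cov(F_j,W_j)+\Ot(n^{-1}).
\]
The elementary bounds $P_3(x),P_4(x)=O(\sqrt x)$ imply $\delta_j^2=O(1/n)$. Thus, by Proposition \ref{SS}(ii), and up to $\Ot(n^{-1})$,
\begin{equation}\label{part2}
V[F_j]+2\sum_{l\in J\text{ large}}\Cov(F_j,F_l)=
\begin{cases}
pq-2c_1^2+\beta_1\delta_j&(j\ne0),\\
p_0(1-p_0)-2\sqrt t\,\kappa c_1+\beta_0\delta_0&(j=0).
\end{cases}
\end{equation}
Covariances between distinct small frequencies contribute $\Ot(n^{-1})$ in total. When we add (\ref{part1}) and the terms (\ref{part2}), the dependence on $\nu$ cancels. Each of the orders $3,4,6$ occurs once in $J$ if it divides $n$, and does not occur otherwise. Proposition \ref{SS}(iii) now gives (\ref{var}). Adding the means in Propositions \ref{LL} and \ref{SS}(iii) gives (\ref{mean}).
\end{proof}

\section{Lower bounds}
In this section $t=\log20$ and $n$ is even. We use the classical bounds $P_3(x),P_4(x)=O(x^{1/3})$; see \cite{Kratzel}. Theorem \ref{main} then yields
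\begin{equation}\label{short}
V[N_1]=\frac{An}{2}+B+\gamma\frac{\sigma(n)}{\sqrt n}+O(n^{-2/3}).
\end{equation}

A real sequence $v(n)$ is \emph{regular} if $v(n+2)-v(n)$ is eventually monotone along the even integers. Any real function obtained from $n$ and constants by arithmetic operations, $\exp$ and $\log$ is regular, because its derivatives are eventually monotone \cite{HardyOrders}. This covers (\ref{VI}) and the earlier estimates. If $v$ is regular, then
\begin{equation}\label{udef}
u(n)=v(n)-An/2-B
\end{equation}
is eventually convex or concave on every arithmetic progression of even integers. If such a sequence tends to 0, then eventually it does not change sign and its absolute value is nonincreasing.

\subsection{Regular formulas}
\begin{thm}\label{lower1}
Along the even integers, $V[N_1]-V_I\to B-B_I=0.0277\ldots$. Every regular $v$ satisfies
\[
\limsup_{n\to\infty,\ n\text{ even}}\sqrt n\,\big|V[N_1]-v(n)\big|\ge|\gamma|=0.0952\ldots,
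\]
and equality holds for $v(n)=An/2+B$.
\end{thm}

\begin{proof}
The first assertion follows from (\ref{AB}) and (\ref{short}). For even $n$ we have $\sigma(n)=2\lceil T/2\rceil-1-T$. The threshold $T$ tends to infinity and its increments tend to 0. Hence the set of limit points of $\sigma(n)$ is $[-1,1]$, and (\ref{short}) gives the case of equality.

Suppose that the upper limit is below $|\gamma|$. Then, for some $c<|\gamma|$, we have $|\sqrt n\,u(n)-\gamma\sigma(n)|\le c$ for all large even $n$. It follows that $u(n)\to0$ and that $u$ takes both signs infinitely often. This contradicts regularity.
\end{proof}

\subsection{Formulas with the sawtooth term}
The sawtooth is easy to evaluate, so it is natural to allow it as an additional term. The next obstruction is the circle problem.

\begin{thm}\label{lower2}
For each $0<\alpha<1$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a regular $v$ such that, along $n\equiv4\pmod{12}$,
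\[
V[N_1]=v(n)+\gamma\sigma(n)/\sqrt n+O(n^{\alpha-1}).
\]
\item[(b)] $P_4(x)=O(x^\alpha)$ as $x\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
If (b) holds, take $v(n)=An/2+B$ and apply (\ref{intro}). Conversely, assume (a). By (\ref{intro}),
\begin{equation}\label{uP}
nu(n)=\gamma'P_4(tn/4)+O(n^\alpha)\qquad(n\equiv4\bmod 12).
\end{equation}
In particular $u(n)\to0$ on this progression. So $u$ eventually keeps its sign there, and $|u|$ is nonincreasing.

We need two facts about $P_4$. An integer $k$ has $O(k^\alpha)$ representations as a sum of two squares, so
\begin{equation}\label{slow}
P_4(y)-P_4(x)=O(x^\alpha)\qquad(|y-x|\le3t).
\end{equation}
Also, Poisson summation and the transform (\ref{bessel}) below give
\[
\int_0^xP_4(y)\,dy=\sum_{z\in\mathbb Z[i]}(x-|z|^2)_+-\frac{\pi x^2}{2}=O(x^{3/4}).
\]
Let $N\equiv4\pmod{12}$. The points $tn/4$ with $n\equiv4\pmod{12}$ are spaced $3t$ apart. By the two facts, the sum of $P_4(tn/4)$ over such $n\in[N/2,N]$ is $O(N^{1+\alpha})$. By (\ref{uP}), so is the sum of $nu(n)$. The latter sum has absolute value at least $cN^2|u(N)|$ for a constant $c>0$. Thus $u(N)=O(N^{\alpha-1})$. Since $\gamma'\ne0$, (\ref{uP}) gives $P_4(tN/4)=O(N^\alpha)$, and (\ref{slow}) extends this bound to all $x$.
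\end{proof}

Hardy \cite{Hardy} proved that $P_4(x)$ is not $O(x^{1/4})$; see \cite{Lamzouri} for stronger results. Therefore \emph{no regular formula, even with the sawtooth term added, has error $O(n^{-3/4})$}. In the other direction, Huxley \cite{Huxley} proved $P_4(x)=O(x^{131/416+\epsilon})$, so the error $O(n^{-285/416+\epsilon})$ is attained on $n\equiv4\pmod{12}$. Any improved circle exponent transfers in the same way. Attaining $O(n^{-3/4+\epsilon})$ on these lengths for every $\epsilon>0$ is equivalent to Hardy's conjecture that $P_4(x)=O(x^{1/4+\epsilon})$ for every $\epsilon>0$.

\section{Conclusion}
We have expanded the variance of the DFTT statistic for ideal bits without assuming a model for the spectrum. At the NIST threshold and for even lengths, Iwasaki's formula has a bounded error that does not tend to 0. Correcting its constant term gives an asymptotically optimal regular formula. Further accuracy requires a sawtooth term and, when $n$ is divisible by 3 or 4, the lattice point counts in $\rho_1$.

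Our results are asymptotic, and we have not sought numerically useful constants in the error terms. The corrections are small compared with the variance itself, which is about $12532$ for $n=10^6$. They support the use of the divisor 3.7903 in practice.

\appendix
\section{Proof of Proposition \ref{LL}}
In the appendices, $n$ is large and $L=\log n$. We write $X\lesssim Y$ for $X=\Ot(Y)$. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$. The letters $c$ and $C$ denote positive constants depending at most on $t$.

\subsection{Characteristic functions}
Let $0\le j,l\le n/2$ be distinct. The variable $Z_j$ takes values in $H_j$, where $H_j=\mathbb R$ if $d_j\le2$ and $H_j=\mathbb C$ otherwise. Let $G_j$ be the centered isotropic Gaussian on $H_j$ with $\E|G_j|^2=1$. Write $\xi\cdot z=\mathrm{Re}(\bar\xi z)$. For $\xi\in H_j$ and $\eta\in H_l$, put $\psi(k)=\xi\cdot\omega_j^k+\eta\cdot\omega_l^k$. Then
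\[
\phi(\xi,\eta):=\E\big[e^{i\xi\cdot Z_j+i\eta\cdot Z_l}\big]=\prod_{k=0}^{n-1}\cos\frac{\psi(k)}{\sqrt n}.
\]
Let $\|y\|$ be the distance from $y$ to $\pi\mathbb Z$, and define
\[
Q(\xi,\eta)=\bigg(\sum_{k=0}^{n-1}\Big\|\frac{\psi(k)}{\sqrt n}\Big\|^2\bigg)^{1/2}.
\]
Since $|\cos y|\le e^{-\|y\|^2/2}$, we have $|\phi|\le e^{-Q^2/2}$. So $\phi$ is negligible wherever $Q>L$. We write $\phi_j(\xi)=\phi(\xi,0)$ and $Q_j(\xi)=Q(\xi,0)$, and similarly for $l$. The function $Q$ has three basic properties.
\begin{itemize}
\item[(Q1)] It is even and subadditive, and $Q(\xi,\eta)\le|\xi|+|\eta|$.
\item[(Q2)] If $|\xi|+|\eta|\le\sqrt n$, then $Q(\xi,\eta)^2\ge(|\xi|^2+|\eta|^2)/2$.
\item[(Q3)] If $h(z)=\sum_uh_uz^u$ has integer coefficients, then
\[
Q\big(\overline{h(\omega_j)}\xi,\overline{h(\omega_l)}\eta\big)\le\Big(\sum_u|h_u|\Big)Q(\xi,\eta).
\]
\end{itemize}
Here (Q1) is the triangle inequality. In (Q2), $\|\psi(k)/\sqrt n\|=|\psi(k)|/\sqrt n$, and we use orthogonality of characters. For (Q3), apply the triangle inequality to $\sum_uh_u\psi(k+u)$.

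Put $M_r=n^{-1}\sum_k\psi(k)^r$. For $|\xi|,|\eta|\lesssim1$, the series of $\log\cos$ gives
\begin{equation}\label{taylor}
\phi(\xi,\eta)=e^{-M_2/2}\left\{1-\frac{M_4}{12n}+\frac1{n^2}\Big(\frac{M_4^2}{288}-\frac{M_6}{45}\Big)\right\}+\Ot(n^{-3}).
\end{equation}
By orthogonality, $e^{-M_2/2}=\E[e^{i\xi\cdot G_j}]\,\E[e^{i\eta\cdot G_l}]$.

\begin{lem}\label{decay}
There is an absolute constant $D>6$ with the following property. Suppose that $d_j\ge D$ or $\xi=0$, and that $d_l\ge D$ or $\eta=0$. If $|\xi|,|\eta|\le n^6$ and $Q(\xi,\eta)\le2L$, then $|\xi|,|\eta|\le3L$.
\end{lem}

\begin{proof}
Take $K=2^{27}$ and $D=K^2$. Put $X=\max(|\xi|,|\eta|)$, and suppose that $X=|\xi|>0$; the other case is symmetric. Since $d_j\ge K^2$, there is $u_0$ with $\omega_j^{u_0}=e^{2\pi i\theta}$ and $1/(2K^2)\le\theta\le1/K^2$. By Dirichlet's approximation theorem, some $u=vu_0$ with $1\le v\le K$ satisfies $|\omega_l^u-1|\le2\pi/K$. We also have $2/K^2\le|\omega_j^u-1|\le2\pi/K$. Applying (Q3) with $h(z)=z^u-1$ therefore multiplies $X$ by a factor in $[K^{-2},2^{-24}]$ and at most doubles $Q$. A variable that is zero remains zero.

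If $X>\sqrt n/2$, repeat this operation until $X\le\sqrt n/2$ for the first time. The number $r$ of steps satisfies $2^{24(r-1)}\le n^6$, so at the end $Q\le4n^{1/4}L$. But at the end $X\ge\sqrt n/(2K^2)$, and (Q2) gives $Q\ge c\sqrt n$. This is impossible for large $n$. Hence $X\le\sqrt n/2$ initially, and (Q2) gives $X\le3L$.
\end{proof}

\subsection{Smoothing and expansion}
We normalize Fourier transforms by $g(z)=\int\hat g(\xi)e^{i\xi\cdot z}d\xi$. Fix a smooth radial probability density supported in the unit ball. Let $g_{R,\varepsilon}$ be the indicator of $\{|z|<R\}$ convolved with this density at scale $\varepsilon$. It equals 1 for $|z|\le R-\varepsilon$ and 0 for $|z|\ge R+\varepsilon$. In real dimension $\ell\in\{1,2\}$, for $R$ near $\sqrt t$ and every $K$, the standard bound for the transform of a ball gives
\begin{equation}\label{ghat}
|\hat g_{R,\varepsilon}(\xi)|\le C_K(1+|\xi|)^{-(\ell+1)/2}(1+\varepsilon|\xi|)^{-K}.
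\end{equation}
The functions $g_\pm=g_{\sqrt t\pm\varepsilon,\varepsilon}$ satisfy
\begin{equation}\label{sandwich}
g_-(z)\le\one\{|z|^2<t\}\le g_+(z),\qquad |\hat g_+-\hat g_-|\le C\varepsilon.
\end{equation}

\begin{proof}[Proof of Proposition \ref{LL}]
Take $\varepsilon=n^{-4}$ and $g=g_+$. By (\ref{ghat}), $\int|\hat g_\pm|=O(n^2)$, and the part with $|\xi|>n^5$ is negligible. By Lemma \ref{decay}, all the Fourier integrals below may thus be restricted to $|\xi|,|\eta|\le3L$. In particular, (\ref{sandwich}) gives
\begin{equation}\label{replace}
\E|F_j-g(Z_j)|\le\int(\hat g_+-\hat g_-)\phi_j\lesssim n^{-4},
\end{equation}
so we may replace $F_j$ by $g(Z_j)$, and likewise for $l$.

Put $a=|\xi|^2/4$ and $b=|\eta|^2/4$, so that $M_2/2=a+b$. Because $\hat g$ is radial, we may average (\ref{taylor}) over the arguments of $\xi$ and $\eta$. These averages of $M_4/12$ and $M_6/45$ are, respectively,
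\[
\frac{a^2+b^2}{2}+2ab\qquad\text{and}\qquad\frac49(a^3+b^3)+4(a^2b+ab^2).
\]
Moreover, $M_4$ equals its average unless $uj+vl\equiv0\pmod n$ for some integers with $0<|u|+|v|\le4$. This exception concerns $O(n)$ pairs, and it affects only the term $M_4^2/(288n^2)$. For the other pairs, the average of $\phi(\xi,\eta)-\phi_j(\xi)\phi_l(\eta)$ is
\begin{equation}\label{avg}
e^{-a-b}\left\{-\frac{2ab}{n}+\frac{a^3b+ab^3+2a^2b^2-4a^2b-4ab^2}{n^2}\right\}+\Ot(n^{-3}).
\end{equation}
For the exceptional pairs, the same holds with error $\Ot(n^{-2})$. Also $\phi_j(\xi)=e^{-a}(1-a^2/(2n))+\Ot(n^{-2})$.

The integrals of these main terms extend to the whole space with negligible error. Differentiating the identity $\int\hat g(\xi)e^{-sa}d\xi=\E[g(\sqrt s\,G_j)]$ under the integral, and then replacing $g$ by the indicator, gives
\begin{equation}\label{cr}
\int\hat g(\xi)a^re^{-a}d\xi=c_r+O(n^{-4}),\qquad c_r=\Big(-\frac{d}{ds}\Big)^r(1-e^{-t/s})\Big|_{s=1}.
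\end{equation}
Here $c_0=p$, the values $c_1,c_2$ are those of Section 2, and $c_3=tq(t^2-6t+6)$. This proves the formula for the mean. Integrating (\ref{avg}) against $\hat g(\xi)\hat g(\eta)$ proves the formula for the covariance, because
\[
2c_1c_3+2c_2^2-8c_1c_2=4c_1^2(t^2-3t+1).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{SL}}
Put $d=d_j$ and $n'=n/d$. Let $S_r$ be the sum of the $x_k$ with $k\equiv r\pmod d$, and let $S=(S_0,\dots,S_{d-1})$. Then $F_j$ is a function of $S$. Parseval's theorem on $\mathbb Z/d\mathbb Z$ gives
\[
W_j=\sum_{r=0}^{d-1}\big(S_r^2/n'-1\big).
\]
By (\ref{replace}), we may replace $F_l$ by $g(Z_l)$. We shall estimate $\E[e^{i\eta\cdot Z_l}\mid S]$ for $|\eta|\le n^5$.

Put $\tau_k=\eta\cdot\omega_l^k/\sqrt n$ and $\Phi_r(\theta)=\prod_{k\equiv r}\cos(\theta+\tau_k)$. For $s\equiv n'\pmod2$, Fourier inversion gives
\begin{equation}\label{inv}
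\E\Big[e^{i\sum_{k\equiv r}\tau_kx_k}\one\{S_r=s\}\Big]=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-is\theta}\Phi_r(\theta)\,d\theta.
\end{equation}

\emph{The range $3L<|\eta|\le n^5$.}
Since $\omega_l^d\neq1$, some multiple $u$ of $d$ satisfies $|\omega_l^u-1|\ge1$. Put $\eta'=(\bar\omega_l^u-1)\eta$. For arbitrary $\theta_0,\dots,\theta_{d-1}$, subtracting the terms at $k+u$ and $k$ cancels $\theta_{k\bmod d}$. Hence
\[
2\Big(\sum_k\|\theta_{k\bmod d}+\tau_k\|^2\Big)^{1/2}\ge Q_l(\eta')>2L,
\]
where the last inequality is Lemma \ref{decay}. Thus $\prod_r|\Phi_r(\theta_r)|\le e^{-L^2/2}$. The vector $S$ has at most $(n+1)^d$ values. Multiplying (\ref{inv}) over $r$ and summing over these values, we find that $\E[e^{i\eta\cdot Z_l}\mid S]$ has negligible $L^1$ norm.

\emph{The range $|\eta|\le3L$.}
Let $b=|\eta|^2/4$. Since $d_l>3d$, the sums over each residue class satisfy
\[
\sum\tau_k=\sum\tau_k^3=0,\qquad\sum\tau_k^2=2b/d,\qquad \mu_r:=\sum\tau_k^4\lesssim n^{-1}.
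\]
For $|\theta|\le L^2/\sqrt n$, expand $\log\cos(\theta+\tau_k)$ in $\tau_k$ through degree five. The second, fourth and fifth derivatives of $\log\cos$ at $\theta$ are $-1-\tan^2\theta$, $-2+O(\theta^2)$ and $O(|\theta|)$. We obtain
\[
\Phi_r(\theta)=e^{-b/d}\cos^{n'}\theta\,\Big(1-\frac{\mu_r}{12}-\frac bd\tan^2\theta\Big)+\Ot(n^{-2}).
\]
For $L^2/\sqrt n<|\theta|\le\pi/2$, both $\Phi_r(\theta)$ and this main term are negligible, since $\|\theta+\tau_k\|\ge|\theta|/2$. Next, expanding $S_r^2$ shows that
\[
-\cos^{n'}\theta\,\tan^2\theta=\E\left[\frac{S_r^2-n'}{n'(n'-1)}e^{i\theta S_r}\right].
\]
Consequently, (\ref{inv}) equals
\[
e^{-b/d}\left(1-\frac{\mu_r}{12}+\frac bd\,\frac{s^2-n'}{n'(n'-1)}\right)\Prob\{S_r=s\}+\Ot(n^{-5/2}).
\]
Sum the errors over $|s|\le L\sqrt n$. The other $s$ contribute a negligible amount by Hoeffding's inequality. Thus, with an error of $L^1$ norm $\Ot(n^{-2})$,
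\[
\E\Big[e^{i\sum_{k\equiv r}\tau_kx_k}\,\Big|\,S_r\Big]\approx e^{-b/d}\left(1-\frac{\mu_r}{12}+\frac bn\Big(\frac{S_r^2}{n'}-1\Big)\right).
\]
The $d$ classes are independent, and the two correction terms have $L^1$ norm $\Ot(n^{-1})$. Taking the product gives, with an error of the same size as before,
\[
\E[e^{i\eta\cdot Z_l}\mid S]\approx e^{-b}\Big(1-\frac1{12}\sum_r\mu_r+\frac bnW_j\Big).
\]
The $\mu_r$ are not random, so
\[
\Cov(F_j,e^{i\eta\cdot Z_l})=be^{-b}\,\Cov(F_j,W_j)/n+\Ot(n^{-2}).
\]
Integrating against $\hat g(\eta)$ and using (\ref{cr}) proves the proposition.\hfill$\square$

\section{Proof of Proposition \ref{SS}}
In this appendix all frequencies lie in $[0,n/2]$ and have order below $3D$. We say that $j$ is of \emph{lattice type} if $d_j\in\{1,2,3,4,6\}$. There is at most one frequency of each of these orders. For any other order $d$, there are at least four primitive $d$-th roots of unity, and hence at least two frequencies of that order. Put $U=L^3$.

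\subsection{Where the characteristic function is large}
If $j$ is of lattice type, then $\mathbb Z[\omega_j]$ is a lattice in $H_j$, generated by $1$ and $\omega_j$. Hence
\[
\Lambda_j=\{\xi\in H_j:\xi\cdot\omega_j^k\in\pi\sqrt n\,\mathbb Z\text{ for all }k\}
\]
is $\sqrt n$ times a fixed lattice. The terms with $k\equiv0,1\pmod{d_j}$ in the definition of $Q_j$ give
\begin{equation}\label{dist}
Q_j(\xi)\ge c\,\mathrm{dist}(\xi,\Lambda_j).
\end{equation}
Translating $\xi$ by an element of $\Lambda_j$ multiplies $\phi(\xi,\eta)$ by a sign that does not depend on $\xi$ or $\eta$. For the other orders, we use the following inequality.

\begin{lem}\label{norm}
Suppose that $j\ne l$, $d_j=d_l$ and $Q(\xi,\eta)\le L^2$. Then either $|\xi|,|\eta|\le CL^2$, or $(|\xi|+L^2)(|\eta|+L^2)\ge cn$.
\end{lem}

\begin{proof}
Let $d=d_j$. For $0\le k<d$, let $y_k$ be an integer nearest to $\psi(k)/(\pi\sqrt n)$. Since $\psi$ has period $d$, the hypothesis gives $\psi(k)=\pi\sqrt n\,y_k+O(L^2)$. Put $y(z)=\sum_{k<d}y_kz^k$. For a primitive $d$-th root of unity $\zeta$, orthogonality gives
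\[
\pi\sqrt n\,|y(\zeta)|=O(L^2)+\begin{cases}
d|\xi|/2&(\zeta=\omega_j^{\pm1}),\\
d|\eta|/2&(\zeta=\omega_l^{\pm1}),\\
0&(\text{otherwise}).
\end{cases}
\]
The numbers $y(\zeta)$ are conjugate algebraic integers. If they vanish, the first alternative holds. Otherwise their product is a nonzero integer. The factors in the third case have modulus at most 1, so $(|\xi|+L^2)^2(|\eta|+L^2)^2\ge cn^2$.
\end{proof}

Let $E_j=\{\xi:Q_j(\xi)\le L^2/2\}$ and $\ell=\dim H_j$. The difference of two points of $E_j$ has $Q_j\le L^2$. By (\ref{dist}), or by Lemma \ref{norm} with $\eta=0$, its length is at most $CL^2$ or at least $\Delta_j$, where
\[
\Delta_j=c\sqrt n\quad(\text{lattice type}),\qquad\Delta_j=cn/L^2\quad(\text{otherwise}).
\]
Since $0\in E_j$, this set has no point with $CL^2<|\xi|<\Delta_j$. Covering a ball by sets of diameter less than $\Delta_j$ also shows that
\begin{equation}\label{vol}
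\mathrm{vol}\big(E_j\cap\{|\xi|\le X\}\big)\lesssim(X/\Delta_j)^\ell\qquad(X\ge\Delta_j).
\end{equation}

Call a function $g$ on $H_j$ \emph{admissible} if
\[
|\hat g(\xi)|\lesssim(1+|\xi|)^{-(\ell+1)/2}(1+|\xi|/n)^{-2}.
\]
Then $\int|\hat g|\lesssim\sqrt n$. For any fixed nonzero $\alpha\in H_j$, summing (\ref{vol}) over dyadic $X$ gives
\begin{equation}\label{mass}
\int_{|\xi|>U,\ \alpha\xi\in E_j}|\hat g(\xi)|\,d\xi\lesssim\frac{n^{(\ell-1)/2}}{\Delta_j^{\ell}}\lesssim
\begin{cases}n^{-1/2}&(\text{lattice type}),\\ n^{-3/2}&(\text{otherwise}).\end{cases}
\end{equation}

\subsection{Two frequencies}
\begin{lem}\label{pair}
If $j\neq l$ and $g,g'$ are admissible, then $\Cov(g(Z_j),g'(Z_l))\lesssim n^{-1}$.
\end{lem}

\begin{proof}
The covariance is the integral of $\hat g(\xi)\hat g'(\eta)$ times
\[
R(\xi,\eta)=\phi(\xi,\eta)-\phi_j(\xi)\phi_l(\eta).
\]
By (\ref{taylor}), $R\lesssim n^{-1}$ when $|\xi|,|\eta|\lesssim1$. Thus the region $|\xi|,|\eta|\le U$ contributes $\Ot(n^{-1})$.

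\emph{Different orders.}
Apply (Q3) with the cyclotomic polynomial of order $d_l$, which vanishes at $\omega_l$ but not at $\omega_j$. It shows that $Q(\xi,\eta)\le L$ implies $\alpha\xi\in E_j$, where $\alpha\ne0$ belongs to a fixed finite set. So $R$ is negligible unless $\xi$ or $\alpha\xi$ belongs to $E_j$. The corresponding statement holds for $\eta$. By (\ref{mass}), the region $|\xi|,|\eta|>U$ contributes $\Ot(n^{-1/2}n^{-1/2})$.

By symmetry, it remains to consider $|\xi|>U$ and $|\eta|\le U$. If $j$ is not of lattice type, (\ref{mass}) bounds the contribution by $\Ot(n^{-3/2})$. Suppose that $j$ is of lattice type. By (Q1) and (\ref{dist}), $R$ is negligible unless $\mathrm{dist}(\xi,\Lambda_j)\le CU$. In that case, translation by $\Lambda_j$ and (\ref{taylor}) give $R\lesssim n^{-1}$. Together with (\ref{mass}), this again gives $\Ot(n^{-3/2})$.

\emph{Equal orders.}
Neither frequency is of lattice type. By (\ref{mass}), the contribution of $\phi_j\phi_l$ outside the region $|\xi|,|\eta|\le U$ is $\Ot(n^{-3/2})$. For $\phi$, we may restrict the integral to $E=\{Q\le L^2/2\}$.

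Let $X,Y\in\{U,2U,4U,\dots\}$, not both equal to $U$. Consider the block where $X/2<|\xi|\le X$ and $Y/2<|\eta|\le Y$, omitting the lower bound when $X$ or $Y$ equals $U$. If the block meets $E$, then $XY\ge cn$ by Lemma \ref{norm}. Choose $X'\in[U,X]$ and $Y'\in[U,Y]$ with $X'Y'=c'n$, for a sufficiently small constant $c'>0$. Cover the block by $O((XY/n)^2)$ products of discs of radii $X'$ and $Y'$. The difference of two points of $E$ in one such product has $Q\le L^2$ and violates the second alternative of Lemma \ref{norm}. Its length is therefore $O(L^2)$. So $E$ meets the block in volume $\Ot((XY/n)^2)$. The sum over all blocks is
\[
\lesssim\frac1{n^2}\bigg(\sum_XX^{1/2}(1+X/n)^{-2}\bigg)^2\lesssim\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{SS}(i)]
We approximate each variable by an admissible function.

If $j$ is of lattice type, then $|f_j|^2$ is an integer. Take $g=g_{R,\varepsilon}$ with $R^2=(\lceil tn\rceil-\frac12)/n$ and $\varepsilon=c/n$, for small $c$. Then $F_j=g(Z_j)$ exactly, and $g$ is admissible by (\ref{ghat}).

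If $j$ is not of lattice type, use $g_\pm$ with $\varepsilon=1/n$. By (\ref{taylor}) and (\ref{mass}),
\begin{equation}\label{nonlat}
\E[g_\pm(Z_j)]=\E[g_\pm(G_j)]+\Ot(n^{-1})=p+\Ot(n^{-1}).
\end{equation}
So (\ref{sandwich}) gives $\E|F_j-g_+(Z_j)|\lesssim n^{-1}$. The same approximations apply to $F_l$.

Finally, multiply $|z|^2$ by $\chi(z/L)$, where $\chi$ is a fixed smooth compactly supported function equal to 1 on the unit ball. The product is admissible and is $O(L^2)$. By Hoeffding's inequality, its value at $Z_l$ differs from $|Z_l|^2$ by a negligible amount in $L^1$. Lemma \ref{pair} now gives both bounds.
\end{proof}

\subsection{One frequency}
In the plane, with $J_2$ the Bessel function,
\begin{equation}\label{bessel}
\int(s-|z|^2)_+e^{-i\xi\cdot z}dz=\frac{4\pi sJ_2(\sqrt s\,|\xi|)}{|\xi|^2}=O\big(s^{3/4}|\xi|^{-5/2}\big).
\end{equation}
On the line, the corresponding integral is $O(\sqrt s\,|\xi|^{-2})$. So the transform of $(s-|z|^2)_+$ is $O((1+|\xi|)^{-(\ell+3)/2})$, uniformly for $0\le s\le t$. By (\ref{vol}), the integral of this bound over $E_j\cap\{|\xi|>U\}$ is $\Ot(\Delta_j^{-(\ell+3)/2})=\Ot(n^{-1})$. Using (\ref{taylor}) on $|\xi|\le U$, we obtain
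\begin{equation}\label{kink}
\E\big[(s-|Z_j|^2)_+\big]=\E\big[(s-|G_j|^2)_+\big]+\Ot(n^{-1})\qquad(0\le s\le t).
\end{equation}

\begin{proof}[Proof of Proposition \ref{SS}(ii)]
Since $\E|Z_j|^2=1$,
\[
\Cov(F_j,|Z_j|^2)=(t-1)\E[F_j]-\E\big[(t-|Z_j|^2)_+\big].
\]
The same expression with $G_j$ in place of $Z_j$ is $\E[(|G_j|^2-1)\one\{|G_j|^2<t\}]=-b_j$. By (\ref{kink}), the difference between the two is $(t-1)\delta_j+\Ot(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{SS}(iii)]
If $j$ is not of lattice type, (\ref{sandwich}) and (\ref{nonlat}) give $\delta_j\lesssim n^{-1}$.

Let $j$ be of lattice type. Then $Z_j$ lies in a translate $\Gamma_j$ of $(2/\sqrt n)\mathbb Z[\omega_j]$, whose dual lattice is $\Lambda_j$. For $j=0$ we have $\Gamma_0=(n+2\mathbb Z)/\sqrt n$. For $j\neq0$ there is no translation, because $\sum_k\omega_j^k=0$. The covolume $v_j$ equals $2/\sqrt n$ for $j=0$, $4/n$ for $d_j=4$, and $2\sqrt3/n$ for $d_j=3,6$.

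Write the density of $G_j$ as $w_je^{-\vartheta|z|^2}$. Thus $(w_j,\vartheta)=(1/\sqrt{2\pi},1/2)$ for $j=0$, and $(w_j,\vartheta)=(1/\pi,1)$ otherwise. Apply Fourier inversion over the Voronoi cell of $\Lambda_j$. By (\ref{dist}), the part with $|\xi|>U$ is negligible, and (\ref{taylor}) gives
\begin{equation}\label{local}
\Prob\{Z_j=z\}=v_j\big(w_je^{-\vartheta|z|^2}+\Ot(n^{-1})\big)\qquad(z\in\Gamma_j).
\end{equation}
Now use the identity, valid for $y\ge0$,
\[
\one\{y<t\}=e^{\vartheta(y-t)}\one\{y<t\}+\vartheta(t-y)_+-\vartheta^2\int_0^te^{\vartheta(s-t)}(s-y)_+\,ds.
\]
Take expectations with $y=|Z_j|^2$ and with $y=|G_j|^2$, and subtract. The last two terms contribute $\Ot(n^{-1})$ by (\ref{kink}). In the first term the exponential cancels the Gaussian weight in (\ref{local}), and there are $O(1/v_j)$ lattice points to sum over. Therefore
\[
\delta_j=w_je^{-\vartheta t}\Big(v_j\,\#\{z\in\Gamma_j:|z|^2<t\}-\mathrm{vol}\{z\in H_j:|z|^2<t\}\Big)+\Ot(n^{-1}).
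\]
Substituting the three values of $v_j$ gives the stated formulas.
\end{proof}

\end{document}
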